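# On the Expressive Power of Planar and Minor-Free Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic circuit (PC) of polynomial size on $n$ variables can be rewritten as a tree of size $n^{O(\log n)}$. Trees are the connected graphs with no $K_3$ minor. We ask whether the rewriting becomes cheaper when only a larger minor is excluded, for instance when the circuit only has to be planar. For arithmetic circuits with subtraction, planarity costs at most a quadratic increase in size. We prove that for PCs, in the worst case, it costs as much as being a tree. For every $\varepsilon>0$, we give a distribution with a PC of size $O(n)$ such that every PC within total variation distance $1/4$ of it, and with no clique minor of order $n^{1/2-\varepsilon}$, has size $n^{\Omega(\log n)}$. Both the size bound and the exponent $1/2$ are optimal. For planar PCs we prove a sharper bound, governed by treedepth, whose exponent matches that of trees up to lower-order terms. The lower bounds also hold for monotone arithmetic circuits.

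## 1 Introduction

Probabilistic circuits (PCs), or sum-product networks [14], describe a distribution by a directed acyclic graph (DAG) of mixtures and factorizations. Marginals can be computed in one pass over this graph, so its size determines the cost of inference. Many structure learning algorithms produce only trees. Motivated by this, Yin and Zhao [19] adapted the depth reductions of [16, 18] to show that every PC of size $\mathrm{poly}(n)$ has an equivalent tree of size $n^{O(\log n)}$. Lower bounds for monotone formulas [7, 17] show that this cost is unavoidable.

Trees and arbitrary DAGs are two ends of a scale. Between them lie planar graphs, graphs with few crossings, and more generally graphs that exclude a minor. These graphs allow a great deal of sharing, and the sharing is useful: some planar PCs of quadratic size have no equivalent tree of size $n^{o(\log n)}$ (Proposition 4.3). If subtraction is allowed, every arithmetic circuit can even be made planar at quadratic cost [15]. This suggests the following question. *How far must the tree requirement be relaxed before the quasi-polynomial cost disappears?*

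### 1.1 Our Contributions

We show that no proper minor-closed class of graphs is enough. Our bounds place no restriction on depth, fan-in or fan-out, and an indicator may label any number of leaves.

**A Lower Bound for Excluded Minors.** In Section 3 we show that the cost persists until the excluded clique is almost too large to fit in the original circuit.

**Theorem 1.1 (Informal).** *For every $\varepsilon>0$ there is a distribution on $n$ variables with a PC of size $O(n)$, such that every PC that approximates it and has no clique minor of order $n^{1/2-\varepsilon}$ has size $n^{\Omega(\log n)}$.*

The size bound is optimal, since the tree of [19] excludes $K_3$. The exponent $1/2$ is optimal, since a graph with $O(n)$ edges only has clique minors of order $O(\sqrt n)$.

Lower bounds for trees use the fact that a node determines all of its ancestors. Once nodes are shared, this fails. We recover a substitute in two steps. First, we prune and contract the circuit so that a constant fraction of the samples use only a few vertices each. Second, we delete a set of vertices that few samples use, leaving a graph of small treedepth. Ancestors in its treedepth decomposition then take the place of ancestors in the circuit.

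**A Sharp Bound for Planar Circuits.** In Section 4 we compare planar PCs with trees one distribution at a time. Give the vertices of a graph $H$ independent uniform states from a set of size $w$, and record the pair of states on each edge. We state the result here for minimum degree at least two.

**Theorem 1.2 (Informal).** *If $H$ has bounded degree and treedepth $\tau$, this distribution has a tree PC of size $O(nw^\tau)$, and every planar PC that approximates it has size at least $(w/C)^\tau$ for a constant $C$.*

For a chain of length $\ell\ge w$, the optimal planar size and the optimal tree size are therefore both $\ell^{\log_2 w\pm O(1)}$, while a DAG of size $O(\ell w^2)$ exists. The proof represents the circuit by a circle packing.

### 1.2 More Related Work

The closest result is due to Komarath, Pandey and Rahul [7]. Extending Snir's bound for iterated matrix multiplication [17], they show that treedepth governs the monotone *formula* size of colored subgraph polynomials. These polynomials underlie our hard distributions. We also use their idea of reading a decomposition of $H$ from a parse tree, together with the exchange argument for monotone circuits that goes back to Jerrum and Snir [6]. Jansen and Sarma [5] convert syntactically multilinear circuits of bounded treewidth into polynomial-size formulas, but planar circuits have unbounded treewidth. Leland and Choi [8] study approximation by PCs under a different restriction, determinism.

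Known lower bounds that exploit planarity in general circuits are polynomial. Ramya and Shastri [15] separate linear-size arithmetic circuits from planar ones by an $\Omega(n\log n)$ bound, and Mengel and Wallon [10] prove a quadratic bound for minor-free Boolean circuits. McColl [9] showed that monotone Boolean gates cannot simulate a crossing. This rules out one method of planarization, but gives no size bound when inputs may be repeated. To our knowledge, no super-polynomial separation between planar and unrestricted PCs, or monotone arithmetic circuits, was known.

Two of our tools have predecessors in graph theory. Lemma 3.7 is a fractional treedepth-fragility statement in the sense of Dvořák and Sereni [2]; see also [1, 3]. We need polynomial dependence on the excluded clique, and obtain it by adapting the separator procedure of Plotkin, Rao and Smith [13]. Lemma 4.2 orders the disks of a circle packing by size, as in [11], and is inspired by Peled's multiscale analysis of percolation on circle packings [12].

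## 2 Preliminaries

**Notation.** Logarithms are in base two. A vertex set is *connected* if it induces a connected subgraph. A *minor* is obtained by deleting vertices and edges and contracting edges, and $K_t$ is the complete graph on $t$ vertices.

The *treedepth* $\mathrm{td}(G)$ is the least $h$ for which there is a rooted forest on $V(G)$ such that every vertex has at most $h$ ancestors and every edge of $G$ joins a vertex to one of its ancestors. Here a vertex counts as its own ancestor. We use the following standard facts:

- Treedepth is the maximum over connected components, and deleting a vertex lowers it by at most one.
- In such a forest, every connected set of $G$ has a member that is an ancestor of all its members.
- The path on $2^\tau-1$ vertices has treedepth $\tau$.

**Probabilistic Circuits.** A PC over Boolean variables is a rooted DAG. Its leaves are indicators $x$ or $\bar x$, and its other nodes are products or sums with positive weights. The *scope* of a node is the set of variables below it. As in [19], all PCs are *smooth* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). We assume that the weights at each sum add up to one, which can be arranged without changing the graph. The *size* is the number of nodes and edges. A PC is *planar* or *$K_t$-minor-free* if its underlying undirected graph is.

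A *parse tree* from a node $v$ starts at $v$ and keeps one child of each sum and all children of each product that it reaches. It has exactly one leaf for each variable in the scope of $v$, so it yields an assignment to that scope. Choosing children according to the weights gives a random parse tree, and the law of its assignment is the distribution computed at $v$.

We say that a PC *captures* a distribution $P$ if its distribution is within total variation distance $1/4$ of $P$, or has the same support as $P$.

**Sources.** Let $H=(V,E)$ be a connected simple graph with at least two edges and maximum degree $\Delta$. Let $H^\circ$ be the graph obtained by removing its vertices of degree one. This graph is nonempty and connected.

**Definition 2.1 (Source).** Fix $w\ge2$ and, for each edge $e$, a set $R_e$ of allowed pairs of states in $[w]$ for its endpoints. A *configuration* is a vector $s\in[w]^V$ with $s|_e\in R_e$ for all $e$. There is one Boolean variable for each pair $(e,a)$ with $a\in R_e$. The *encoding* of $s$ sets this variable to one exactly when $s|_e=a$. The *source* is the distribution of the encoding of a uniformly random configuration.

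We use two examples.

- The *free source* on $H$ allows all pairs. It has $n=|E|w^2$ variables.
- In the *shift source*, $H$ is the path $0,1,\dots,\ell$, and the states are the $w=2^b$ strings of $b$ bits. Each state arises from the previous one by dropping the first bit and appending a bit. Thus $s_i=y_{i+1}\cdots y_{i+b}$ for a uniform string $y\in\{0,1\}^{\ell+b}$. It has $n=2w\ell$ variables.

**Definition 2.2 (Deep Source).** Consider a game that starts with $F_1=H^\circ$. In round $j=1,\dots,m$, an opponent names a vertex $i_j$ of $F_j$. If $j<m$, we answer with a nonempty connected subgraph $F_{j+1}$ of $F_j$. A source is *$m$-deep* if we have a strategy such that, for every resulting sequence $i_1,\dots,i_m$, the states $s_{i_1},\dots,s_{i_m}$ of a random configuration are independent and uniform.

## 3 A Lower Bound for Excluded Minors

This section proves our first main result.

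**Theorem 3.1.** *Fix $0<\varepsilon<1/2$. For every sufficiently large power of two $n$, there is a distribution $P$ on $n$ Boolean variables that is computed by a PC of size $O(n)$ and has the following property. For $t\le n^{1/2-\varepsilon}$, every $K_t$-minor-free PC that captures $P$ has size at least $n^{(\varepsilon^2/3)\log n}$.*

By Euler's formula, a graph of genus $g$ only has clique minors of order $O(\sqrt{g+1})$. The theorem therefore covers all PCs of genus at most $n^{1-3\varepsilon}$, including those that can be drawn with that many crossings.

We deduce it from a bound for general sources.

**Theorem 3.2.** *There is an absolute constant $C$ such that, if a $K_t$-minor-free PC of size $N$ captures an $m$-deep source, then*
$$
N\ \ge\ \left(\frac{w}{C\,t^2\,|E|\,\log^3(N|E|)}\right)^{m}.
$$

The next lemma supplies deep sources. Proofs omitted from this section are in Appendix A.

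**Lemma 3.3.** *The free source on $H$ is $\mathrm{td}(H^\circ)$-deep. The shift source is $m$-deep whenever $b2^m<\ell$, and it is computed by a PC of size $O(n)$.*

### 3.1 Construction of the Minor $G$

A parse tree may contain very long chains of nodes. We want to contract these chains while retaining what each node says about the configuration.

For an assignment $z$, define its *signature* $\Lambda(z)$ to be the integer vector with coordinates
$$
\sum_{a\in R_e}z_{e,a}
\qquad\text{and}\qquad
\sum_{a\in R_e:\,a_i=q}z_{e,a}-\sum_{a\in R_f:\,a_i=q}z_{f,a}. \tag{1}
$$
There is a coordinate of the first kind for every edge $e$. There is one of the second kind for every state $q$ and every ordered pair of distinct edges $e,f$ with a common endpoint $i$. Partial assignments are extended by zeros, so signatures add at product nodes. A full assignment is an encoding exactly when all coordinates of the first kind equal one and all others vanish. Call this signature $\lambda^*$.

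In an exact circuit, every node generates a single signature. We first show that an approximate circuit behaves in the same way on many of its parse trees. For each node $v$, fix a most likely signature $\lambda(v)$ under the distribution at $v$, and let $c(v)$ be its probability. Call a parse tree *regular* if, at each of its nodes $u$, the assignment below $u$ has signature $\lambda(u)$.

**Lemma 3.4.** *A random parse tree from $v$ is regular with probability at least $2c(v)-1$.*

This bound does not depend on the size or depth of the circuit. Contracting along regular parse trees gives the following structure.

**Lemma 3.5.** *Suppose that a PC captures a source. Then there are a minor $G$ of its graph, a bag $B(x)\subseteq V$ for each vertex $x$ of $G$, a set $\mathcal S$ of configurations of probability at least $1/4$, and a set $U_s\subseteq V(G)$ for each $s\in\mathcal S$, with these properties.*

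*(a) If $x\in U_s\cap U_{s'}$, then $s$ and $s'$ agree on $B(x)$.*

*(b) For every nonempty connected subgraph $F$ of $H^\circ$, the set $U_s(F)=\{x\in U_s: B(x)\text{ meets }F\}$ is nonempty and connected in $G$.*

*(c) We have $|U_s|\le4|E|$. For every nonempty $J\subseteq V$, at most $4\Delta|J|$ vertices $x\in U_s$ satisfy $B(x)\subseteq J$.*

For $K\subseteq V(G)$, write
$$
B(K)=\bigcup_{x\in K}B(x),\qquad p(K)=\Pr_s\,[\,s\in\mathcal S\text{ and }K\subseteq U_s\,].
$$
Property (a) gives
$$
p(K)\le w^{-j}\quad\text{if $B(K)$ contains $j$ vertices with independent uniform states.} \tag{2}
$$

**Lemma 3.6.** *Suppose that the source is $m$-deep, and fix any linear order on $V(G)$. For every $s\in\mathcal S$ there are nonempty connected sets $U_s\supseteq W_1\supseteq\dots\supseteq W_m$ with the following property. If $x_j$ is the first vertex of $W_j$, then $B(\{x_1,\dots,x_m\})$ contains $m$ vertices with independent uniform states.*

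*Proof.* Play the game of Definition 2.2. In round $j$, put $W_j=U_s(F_j)$, and let the opponent name a vertex of $F_j$ that lies in $B(x_j)$. The sets $W_j$ are nested because the $F_j$ are. They are nonempty and connected by (b). ∎

### 3.2 Counting Ancestors

It remains to choose an order under which few sequences $x_1,\dots,x_m$ can occur. This is the only place where the excluded minor is used.

**Lemma 3.7.** *Let $G$ be $K_t$-minor-free, with vertex weights $\mu(x)\ge1$ of total $M$, and let $0<\delta\le1$. There is a vertex set $D$ with $\mu(D)\le\delta M$ and*
$$
\mathrm{td}(G-D)=O\!\left(t^2\delta^{-1}\log^3(2M)\right).
$$

*Proof of Theorem 3.2.* Take $G$ from Lemma 3.5. It is $K_t$-minor-free and has at most $N$ vertices. Set $\mu(x)=1+Np(\{x\})$. By (c), the total weight is at most $N+4N|E|\le5N|E|$.

Apply Lemma 3.7 with $\delta=1/(40|E|)$. Then
$$
\Pr_s\,[\,s\in\mathcal S\text{ and }U_s\cap D\ne\emptyset\,]\le\mu(D)/N\le1/8.
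$$
Hence the set $\mathcal S'$ of configurations $s\in\mathcal S$ with $U_s\cap D=\emptyset$ has probability at least $1/8$. For a suitable constant $C\ge8$, we also have
$$
\mathrm{td}(G-D)\le h:=Ct^2|E|\log^3(N|E|).
$$

Fix a forest witnessing this bound, and order $V(G)$ so that ancestors precede descendants. Apply Lemma 3.6 to $s\in\mathcal S'$. Each $W_j$ is connected in $G-D$, so its first vertex $x_j$ is an ancestor of all its members. In particular, every $x_j$ is an ancestor of $x_m$.

Thus at most $Nh^{m-1}$ sequences $x_1,\dots,x_m$ occur. By (2), each accounts for probability at most $w^{-m}$. Therefore $1/8\le Nh^{m-1}w^{-m}$, which gives $N\ge(w/h)^m$. ∎

*Proof of Theorem 3.1.* Write $n=2^k$, and take the shift source with
$$
\ell=2^{\lfloor\varepsilon k/2\rfloor},\qquad w=\frac{n}{2\ell}.
$$
Since $b<k$, Lemma 3.3 gives a PC of size $O(n)$ and shows that the source is $m$-deep for $m=\log\ell-\lceil\log k\rceil=(\varepsilon/2-o(1))k$.

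Suppose that a $K_t$-minor-free PC of size $N$ captures it. We may assume $N\le n^k$, so that $\log(N\ell)=O(k^2)$. The base in Theorem 3.2 is then
$$
\Omega\!\left(\frac{n}{t^2\ell^2k^6}\right)\ge n^{\varepsilon-o(1)}.
$$
Hence $N\ge n^{(\varepsilon^2/2-o(1))\log n}$. ∎

## 4 A Sharp Bound for Planar Circuits

Theorem 3.2 loses a factor of at least $|E|$ in each round. It therefore says nothing about a long chain with a fixed number of states. For planar PCs we remove this loss.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $H$ have maximum degree $\Delta$, and put $\tau=\mathrm{td}(H^\circ)$. The free source on $H$ is computed by a tree PC of size $O(nw^\tau)$, and every planar PC that captures it has size at least*
$$
\left(w/C_0^{\Delta}\right)^{\tau}.
$$

For a path with $\ell=2^\tau$ edges, the tree has size $O(w^2\ell^{1+\log w})$, and the planar lower bound is $\ell^{\log w-O(1)}$. The construction in Appendix A.1 gives a DAG of size $O(n)$. So for every $k$, a constant number of states already yields linear-size PCs whose planar equivalents need size $\Omega(n^k)$.

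The proof uses a different order in Lemma 3.6. We no longer try to describe the vertices $x_1,\dots,x_m$ alone. We enlarge them to a set that can be described, given one starting vertex, with a constant number of bits per vertex. The added vertices reveal further states, and these states pay for the longer description. Proofs omitted from this section are in Appendix B.

**Lemma 4.2.** *There is an absolute constant $C_1\ge1$ such that every planar graph $G$ has a linear order on its vertices and a family $\mathcal K$ of vertex sets with these properties.*

*(i) For every $k$, at most $|V(G)|\,C_1^k$ members of $\mathcal K$ have size at most $k$.*

*(ii) For every vertex set $U$ and every $x\in U$, there is $K\in\mathcal K$ with $K\subseteq U$ that contains the first vertex of every connected set $W$ with $x\in W\subseteq U$.*

*Proof of Theorem 4.1.* The tree is constructed in Appendix B.2. For the lower bound, let a planar PC of size $N$ capture the source. The minor $G$ from Lemma 3.5 is planar, and we order it by Lemma 4.2.

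For $s\in\mathcal S$, apply Lemma 3.6 with $m=\tau$. Then apply Lemma 4.2(ii) with $U=U_s$ and $x=x_\tau$. This gives $K_s\in\mathcal K$ with
$$
\{x_1,\dots,x_\tau\}\subseteq K_s\subseteq U_s.
$$
Put $j=|B(K_s)|$, so that $j\ge\tau$. Lemma 3.5(c) gives $|K_s|\le4\Delta j$. All states of the free source are independent, so (2) gives $p(K_s)\le w^{-j}$. Summing over the possible sets $K_s$, we obtain
$$
\frac14\le\sum_{j\ge\tau}N\,C_1^{4\Delta j}\,w^{-j}.
$$
If $w\ge2C_1^{4\Delta}$, the right side is at most $2N(C_1^{4\Delta}/w)^\tau$, and the claim follows with $C_0=8C_1^4$. For smaller $w$ the claimed bound is less than one. ∎

The next proposition places the lower bounds in context. Its first part shows that they cannot be obtained by converting planar PCs into trees at polynomial cost. Its second part shows that nonnegative weights are essential.

**Proposition 4.3.**

*(i) For even $n$, the uniform distribution on strings with exactly $n/2$ ones has a planar PC of size $O(n^2)$, but every tree PC computing it has size $n^{\Omega(\log n)}$.*

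*(ii) If negative weights are allowed, the shift source has a smooth, decomposable planar circuit of size $O(n^2)$.*

**Monotone Arithmetic Circuits.** The lower bounds in Theorems 3.1, 3.2 and 4.1 also hold for monotone arithmetic circuits computing $\sum_s\prod_{e}x_{e,s|_e}$. For the free source on a path, this polynomial is iterated matrix multiplication. To see the extension, remove zero and unused gates. Any two monomials of a gate can be completed by a common factor to monomials of the output, so their exponent vectors have the same signature. Thus every parse tree is regular. By multilinearity, each nonconstant gate occurs at most once in a parse tree. The proof of Lemma 3.5 now applies with $\mathcal S$ the set of all configurations, and the remaining arguments use the circuit only through that lemma.

## 5 Conclusion

The worst-case cost $n^{\Theta(\log n)}$ of turning a PC into a tree is also the cost of making it planar, or of excluding any clique minor of order up to $n^{1/2-\varepsilon}$. It remains so when constant total variation error is allowed. Up to the constant in the exponent, the conversion of Yin and Zhao is therefore an optimal way to meet each of these weaker requirements.

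Two questions remain open. Does Theorem 4.1 hold for every fixed excluded minor, with $C_0$ depending on the minor? And for fixed $t$, can every $K_t$-minor-free PC be made planar at polynomial cost?

## A Missing proofs in Section 3

### A.1 Proof of Lemma 3.3

For the free source, answer with a component of $F_j-i_j$ of largest treedepth. Then $\mathrm{td}(F_j)\ge\mathrm{td}(H^\circ)-j+1$, so the game can last $\mathrm{td}(H^\circ)$ rounds. The named vertices are distinct, so their states are independent and uniform.

For the shift source, each $F_j$ is an interval, say with $a_j$ vertices. Remove the vertices at distance less than $b$ from $i_j$, and keep the longer side. Then $a_{j+1}\ge(a_j-2b)/2$, so for $j\le m$,
$$
a_j+2b\ge\frac{a_1+2b}{2^{j-1}}\ge\frac{\ell}{2^{j-1}}>2b.
$$
Thus the intervals are nonempty. The named vertices are at pairwise distance at least $b$, so their states are disjoint blocks of the uniform string $y$.

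We now build the PC. Let $e_i$ join $i$ to $i+1$. For $a\in R_{e_i}$, let $M_{i,a}$ be the product of $x_{e_i,a}$ and the negated indicators of all other variables of $e_i$. By sharing prefix and suffix products of the negated indicators, all $M_{i,a}$ can be computed in total size $O(n)$. For $0\le i<\ell$, define
$$
f_{i,q}=\frac12\sum_{q':\,(q,q')\in R_{e_i}}M_{i,(q,q')}\,f_{i+1,q'}, \tag{3}
$$
where the last factor is omitted if $i=\ell-1$. The root is $\frac1w\sum_qf_{0,q}$. This circuit is smooth and decomposable, has size $O(n)$, and computes the source. Replacing $1/2$ by $1/w$ gives the same result for the free source on a path. ∎

### A.2 Proof of Lemma 3.4

Let $g(v)$ be the probability that the parse tree from $v$ is regular. We use induction from the leaves, where $g=c=1$.

**Case I: $v$ is a sum node.** For a child $u$, let $\alpha_u$ be its weight, and let $\pi_u$ be the probability that $u$ generates the signature $\lambda(v)$. Condition on choosing $u$.

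- If $\lambda(u)=\lambda(v)$, the parse tree is regular with probability $g(u)\ge2\pi_u-1$.
- Otherwise it is regular with probability zero. Since $\lambda(u)$ is at least as likely as $\lambda(v)$ at $u$, we have $\pi_u\le1/2$. So this probability is again at least $2\pi_u-1$.

Averaging gives $g(v)\ge\sum_u\alpha_u(2\pi_u-1)=2c(v)-1$.

**Case II: $v$ is a product node.** We may assume $c(v)>1/2$. The signature at $v$ is the sum of the independent signatures at its children $u$. Adding an independent variable cannot increase the largest point probability, so $c(u)>1/2$ for every child.

The signature at $u$ can therefore be sampled as follows. With probability $2c(u)-1$, output $\lambda(u)$. Otherwise, sample from a residual distribution, which gives $\lambda(u)$ probability exactly $1/2$. No value has probability above $1/2$ in this residual distribution.

Let $\beta=\prod_u(2c(u)-1)$ be the probability that no child uses its residual distribution. In that event the sum equals $\sum_u\lambda(u)$. Conditioned on any other pattern of choices, no value of the sum has probability above $1/2$. Since $c(v)>1/2$, it follows that
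$$
\lambda(v)=\sum_u\lambda(u)\qquad\text{and}\qquad c(v)\le\beta+\frac{1-\beta}{2}.
$$
Consequently $g(v)=\prod_ug(u)\ge\beta\ge2c(v)-1$. ∎

### A.3 Proof of Lemma 3.5

**The set $\mathcal S$.** Let $\mathcal S$ consist of the configurations whose encodings are yielded by regular parse trees from the root.

If the PC is within distance $1/4$ of the source, it generates $\lambda^*$ with probability at least $3/4$. So $\lambda(\text{root})=\lambda^*$, and every regular parse tree yields an encoding. By Lemma 3.4, the PC gives the encodings of $\mathcal S$ probability at least $1/2$. The source therefore gives them probability at least $1/4$.

If instead the supports agree, then $c(\text{root})=1$. Every parse tree is then regular, and $\mathcal S$ contains all configurations.

In either case, fix a regular parse tree $T_s$ yielding the encoding of each $s\in\mathcal S$.

**The minor.** The encoding of $s$ sets one variable of each edge to one. Call this the *active* variable of the edge. For $v\in T_s$, let $I(v)\subseteq E$ be the set of edges whose active variables lie below $v$. Let $\partial I(v)$ be the set of vertices incident with both an edge in $I(v)$ and an edge outside it.

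The coordinates of the first kind in (1) show that $\lambda(v)$ determines $I(v)$. Those of the second kind show that it determines $s_i$ for every $i\in\partial I(v)$. These data are therefore the same for all $s$ with $v\in T_s$.

Keep the nodes that occur in some $T_s$ and have $I(v)\ne\emptyset$, and delete the others. Call a kept node *branching* if it is a product with at least two kept children. Contract every edge that joins two kept, non-branching nodes with equal $\lambda$. The resulting simple graph is $G$, and $\lambda$ and $I$ are well defined on its vertices. Set
$$
B(x)=\begin{cases}\bigcup_{u}\partial I(u),\ \text{over the kept children $u$ of $x$},&\text{if $x$ is branching},\\[2pt] \partial I(x),&\text{otherwise}.\end{cases}
$$
In both cases $\partial I(x)\subseteq B(x)$.

The kept nodes of $T_s$ form a rooted tree $T'_s$. Its leaves are the active variables, which we identify with $E$. The set of leaves below $v$ is $I(v)$, and the nodes with several children are exactly the branching ones. Let $U_s$ be the image of $T'_s$ in $G$.

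**Property (a).** For non-branching $x$, the signature $\lambda(x)$ determines the states on $B(x)$. For branching $x$, every parse tree through $x$ contains all its children, and their signatures determine those states.

**Property (b).** Let $i$ be a vertex of $H^\circ$. Let $T_{s,i}$ be the smallest subtree of $T'_s$ containing the leaves $e$ incident with $i$. There are at least two such leaves, so its top node is branching. Its other nodes are exactly those with $i\in\partial I(v)$.

Hence a non-branching node lies in $T_{s,i}$ exactly when $i\in\partial I(v)$. A branching node lies in it exactly when $i\in\partial I(u)$ for some kept child $u$. So the image of $T_{s,i}$ is $\{x\in U_s:i\in B(x)\}$, and this set is nonempty and connected.

If $i$ and $j$ are adjacent in $H^\circ$, then $T_{s,i}$ and $T_{s,j}$ share the leaf $ij$. The union of the images over a connected subgraph $F$ is therefore connected.

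**Property (c).** The nodes of $T'_s$ with a given value of $I$ form a path. They have the same signature, and only the lowest can be branching. They thus map to at most two vertices of $G$.

Any two of the sets $I(v)$ are nested or disjoint. A family of nonempty sets with this property on $a$ elements has fewer than $2a$ members. Hence $|U_s|\le4|E|$.

Now let $J\subseteq V$ be nonempty. Partition $E$ by the equivalence relation generated by sharing an endpoint outside $J$. Since $H$ is connected, every class contains an edge incident with $J$, so there are at most $\Delta|J|$ classes. If $B(x)\subseteq J$, then $\partial I(x)\subseteq J$, so $I(x)$ is a union of classes. The same count gives at most $4\Delta|J|$ such vertices $x$. ∎

### A.4 Proof of Lemma 3.7

Put $r=\lfloor\log M\rfloor+1$, $\gamma=\delta/r$ and $L=\lceil2r/\gamma\rceil+2$.

**One halving step.** Let $G'$ be a subgraph of weight $M'$. Call a component *heavy* if its weight exceeds $M'/2$. We find sets $Z$ and $D'$ such that $|Z|\le t^2L$, $\mu(D')\le\gamma M'$, and $G'-Z-D'$ has no heavy component.

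We maintain $D'$ and a family of disjoint, connected, pairwise adjacent vertex sets, each of size at most $tL$. Their union is $Z$. The family always has fewer than $t$ members, because it forms a clique minor. Initially the family and $D'$ are empty. Let $W$ be the heavy component of $G'-Z-D'$, or the empty set if there is none. We preserve the invariant
$$
\mu(D')\le\gamma\,(M'-\mu(W)). \tag{4}
$$

While $W\ne\emptyset$, first discard from the family every member with no neighbor in $W$. This leaves $W$ unchanged. Then choose $x\in W$, and divide $W$ into layers by distance from $x$ within $W$.

*Suppose there are fewer than $L$ layers.* For each member of the family, take a shortest path in $W$ from $x$ to a neighbor of that member. Add the union of $\{x\}$ and these paths as a new member. It is connected, adjacent to all other members, and has size at most $tL$.

*Suppose there are at least $L$ layers.* For a layer $Y$ other than the first and last, let $\mu_-$ and $\mu_+$ be the total weights of the layers before and after it. If $\mu(Y)>\gamma\mu_-$, the cumulative weight grows by a factor exceeding $1+\gamma$ at $Y$. This weight lies between $1$ and $M$, and $(1+\gamma)^{r/\gamma}\ge2^r>M$. So fewer than $r/\gamma$ layers have $\mu(Y)>\gamma\mu_-$. By symmetry, fewer than $r/\gamma$ have $\mu(Y)>\gamma\mu_+$.

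Some layer therefore satisfies $\mu(Y)\le\gamma\min(\mu_-,\mu_+)$, and we add it to $D'$. The new heavy component, if there is one, lies on one side of $Y$. Thus $\mu(W)$ drops by at least $\min(\mu_-,\mu_+)$.

In both cases $W$ shrinks and (4) is preserved. The procedure therefore ends with the required sets.

**Recursion.** Apply the step to $G$, then to each remaining component, and so on. After $r$ rounds no vertex remains, since $M/2^r<1$. Let $D$ be the union of all sets $D'$. The subgraphs treated in one round are disjoint, so $\mu(D)\le r\gamma M=\delta M$. Each round contributes at most $t^2L$ to the treedepth. Hence $\mathrm{td}(G-D)\le rt^2L=O(t^2r^3/\delta)$. ∎

## B Missing proofs in Section 4

### B.1 Proof of Lemma 4.2

By Koebe's theorem [20], the vertices of a finite simple planar graph can be represented by closed disks with disjoint interiors, such that two disks touch exactly when their vertices are adjacent. We identify vertices with disks and order them by non-increasing diameter.

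Put $A=54$. The *scale* of a disk is the integer power $\sigma$ of $A$ for which its diameter lies in $[\sigma,A\sigma)$. For each such power, a *$\sigma$-cell* is a closed square of the grid $\sigma\mathbb Z^2$. Define a directed graph on disks and cells as follows.

- A disk of scale $\sigma$ points to every $\sigma$-cell that meets it.
- A $\sigma$-cell points to every $\sigma$-cell, every $(\sigma/A)$-cell, and every disk of scale at least $\sigma$ whose distance from it is at most $\sigma$.

All out-degrees are bounded by an absolute constant $d$. This is clear for arcs to cells. If a $\sigma$-cell points to a disk, that disk contains a disk of diameter $\sigma$ lying within distance $2\sigma$ of the cell. These smaller disks have disjoint interiors, so an area comparison bounds their number.

Fix $U$ and $x\in U$. Call a $\sigma$-cell *live* if it meets the union of a connected set of disks in $U$, all of scale at most $\sigma$, whose union has diameter at least $\sigma$. There are finitely many live cells.

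Let $\mathcal R$ be the set of objects reachable from $x$ using only disks in $U$ and live cells. Let $K\subseteq U$ be the set of disks in $\mathcal R$. The family $\mathcal K$ consists of all sets $K$ obtained in this way.

**Property (ii).** Let $W$ be connected, with $x\in W\subseteq U$. Let $y$ be the first vertex of $K\cap W$, and let $\sigma$ be its scale. Suppose that $y$ is not the first vertex of $W$. Delete from $W$ all vertices earlier than $y$, and let $W'$ be the component of $y$ in what remains. Some disk $y'\in W$ earlier than $y$ touches a disk of $W'$.

All disks of $W'$ have scale at most $\sigma$, and their union has diameter at least $\sigma$. So every $\sigma$-cell meeting this union is live. Since the union is connected, all these cells are reachable from $y$. One of them meets $y'$, which has scale at least $\sigma$. Hence $y'\in K$, contradicting the choice of $y$.

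**Property (i).** We first show that $|\mathcal R|=O(|K|)$. Let $n_\sigma$ be the number of $\sigma$-cells in $\mathcal R$, and let $k_\sigma$ be the number of disks of scale $\sigma$ in $K$. Consider a $\sigma$-cell $\kappa\in\mathcal R$.

*Case I: some disk of $U$ of scale exactly $\sigma$ is at distance at most $\sigma$ from $\kappa$.* That disk belongs to $K$, and it is this close to at most $(A+4)^2$ of the $\sigma$-cells. So at most $(A+4)^2k_\sigma$ cells fall into this case.

*Case II: there is no such disk.* Take a set of disks witnessing that $\kappa$ is live, and a point $o\in\kappa$ in their union. The union is path-connected and has diameter at least $\sigma$. It therefore contains a curve that starts at $o$ and stops when it first reaches distance $\sigma/2$ from $o$.

The witnessing disks that meet this curve cover it, so they form a connected set whose union has diameter at least $\sigma/2$. By the case assumption, they all have scale at most $\sigma/A$. Every $(\sigma/A)$-cell meeting the curve is therefore live. Since $\kappa$ points to it, it belongs to $\mathcal R$.

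These small cells have diameter $\sqrt2\,\sigma/A$, so there are at least $A/3$ of them. Each is at distance at most $\sigma/2$ from $\kappa$, and a small cell is this close to at most nine $\sigma$-cells. So at most $(27/A)\,n_{\sigma/A}$ cells fall into this case.

Together the two cases give
$$
n_\sigma\le58^2\,k_\sigma+\tfrac12\,n_{\sigma/A}.
$$
Summing over $\sigma$ yields $|\mathcal R|\le C_2|K|$, where $C_2=1+2\cdot58^2$.

Finally, fix an order on the out-neighbors of each object. The set $\mathcal R$ can be recovered from $x$ by breadth-first search, given $d$ bits for each visited object that say which of its out-neighbors lie in $\mathcal R$. If $|K|\le k$, a string of $dC_2k$ bits suffices. This proves (i) with $C_1=2^{dC_2}$. ∎

### B.2 Construction of the Tree in Theorem 4.1

This is the standard treedepth construction [7], with negated indicators added. Take a rooted tree witnessing $\mathrm{td}(H^\circ)=\tau$. Assign each edge of $H$ to its deepest endpoint in this tree.

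For a vertex $i$, and fixed states of its proper ancestors, create a uniform sum over the state of $i$. Each summand is the product of the subcircuits for the children of $i$ and of one factor for each edge assigned to $i$.

If both endpoints of such an edge lie in $H^\circ$, both states are now fixed, and its factor is a product of $w^2$ indicators. If one endpoint has degree one, the factor is a product of $w^2-w$ negated indicators with a uniform sum of $w$ products of $w$ indicators. In both cases the factor has size $O(w^2)$.

Each vertex and each edge is treated at most $w^\tau$ times. The resulting tree is smooth and decomposable, computes the free source, and has size $O(|E|w^{\tau+2})=O(nw^\tau)$. ∎

### B.3 Proof of Proposition 4.3

**Part (i).** For each feasible pair $(i,j)$, let $f_{i,j}$ be the uniform distribution on assignments to the first $i$ variables with exactly $j$ ones. Then
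$$
f_{i,j}=\frac ji\,x_i\,f_{i-1,j-1}+\frac{i-j}{i}\,\bar x_i\,f_{i-1,j},
$$
where zero terms and the factor $f_{0,0}=1$ are omitted. Use a new leaf for every occurrence of an indicator. The graph is part of a subdivided grid with pendant leaves, so it is planar and has size $O(n^2)$.

Given a tree PC for $f_{n,n/2}$, set all negated indicators to one and rescale. This gives a monotone formula for the elementary symmetric polynomial of degree $n/2$. As there is no cancellation, every gate computes a homogeneous multilinear polynomial. Hrubeš and Yehudayoff [4] prove that, for $n\ge2k$, a homogeneous multilinear formula for the elementary symmetric polynomial of degree $k$ in $n$ variables has size at least $nk^{\Omega(\log k)}$. Taking $k=n/2$ gives the claim.

**Part (ii).** In (3), compute each $M_{i,a}$ from its own leaves. This takes total size $O(\ell w^2)$. Draw the circuit layer by layer, with straight edges in general position. The only crossings needed are between edges leading to nodes $f_{i,q}$ with the same $i$. There are $O(w^2)$ crossings per layer, and the two polynomials at a crossing have the same scope.

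Replace a crossing of $f$ and $f'$ by the standard planar gadget that computes $f+f'$ and outputs $(f+f')-f$ and $(f+f')-f'$ (see [15]). All new sums are smooth, and no scope changes. The resulting circuit is planar and has size $O(\ell w^2)=O(n^2)$. ∎
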